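# Message Length and Optimal Regret in Directed Bandit Networks with Arm-Access Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative bandits with arm-access constraints, each of $N$ agents can pull only some of $K$ arms and competes with the best of those. The consensus algorithm of Makridis and Charalambous for directed networks sends statistics for all $K$ arms in every round. We determine what is achievable when a message holds $B$ words of logarithmic length. The agents have identifiers and know the horizon $T$ and a bound $D$ on the diameter. We take the worst case over strongly connected digraphs, arm sets and bounded reward distributions. Up to polylogarithmic factors, the optimal expected regret, averaged over the agents, is

$$\min\Big\{T,\ \sqrt{KT},\ \sqrt{KT/N}+\min\{D,\sqrt{KD}\}+\beta\Big\}.$$

Here $\beta=K/B$ if each agent knows only its own arms, and $\beta=\sqrt{K/B}$ if all arm sets are public. The square root is attained by coding across arms, so that one word bounds the means of many arms at once. The algorithms need no other knowledge of the graph, and the lower bounds hold even when the graph is known.

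**Keywords:** multi-armed bandits, multi-agent, directed graphs, arm-access constraints, limited bandwidth, minimax regret

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions and sees only the reward of its choice. Its regret is the reward lost relative to the best arm. Upper confidence bound (UCB) policies keep this loss small by playing arms that could still be the best [2]. When many agents face the same arms, they can share the cost of exploration, provided that their network carries enough information.

Most work on cooperative bandits lets every agent pull every arm. Consensus methods average a vector of per-arm statistics [3, 4]. Shorter messages become possible when agents explore different arms and recommend the good ones [5, 6]. On undirected graphs, Barnea, Lancewicki and Mansour [7] use messages of logarithmic length to obtain individual regret $\tilde O(\sqrt{KT/N}+K^2)$, independently of the diameter.

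Agents with different arm sets were studied by Yang et al. [8], who obtain order-optimal gap-dependent regret on complete graphs and count the messages used. Lee, Schmid and Yun [9] analyze flooding on general graphs and raise the question of a minimax lower bound. The works [10, 11] ask how to divide exploration when all observations are shared. Makridis and Charalambous [1] treat strongly connected digraphs. Their algorithm, A2C-UCB, runs ratio consensus separately for each arm, and its logarithmic regret bound has an additive term that depends on the mixing of the network. Each agent sends three numbers per arm in every round, including for arms it cannot pull.

Shortening these messages is harder than under full access. A recommended arm may be unavailable to the receiver, and $\Omega(K)$ different arms may each be optimal for some agent. Naming them all over a link of $B$ words per round takes $\Omega(K/B)$ rounds. An agent with many arms may lose a constant in every round that it waits.

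This paper shows that this loss is unavoidable under the information structure of [1], and that it drops to its square root when the agents know each other's arm sets. We study the worst case of the network regret defined in [1], rather than gap-dependent or individual regret. The agents have identifiers and know a bound on the diameter. Our contributions are the following.

- For public arm sets, we give an algorithm whose regret due to limited bandwidth is $\tilde O(\sqrt{K/B})$ per agent, for every access matrix and every strongly connected digraph. A few random agents announce upper bounds on whole sets of arms.
- We show that the square root is optimal up to logarithms. If agents know only their own arms, the optimal term is instead $K/B$. This lower bound covers every way of compressing or time-sharing the messages of A2C-UCB that does not use advance knowledge of other agents' arms.
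- We determine the minimax network regret in both settings, jointly in $N,K,T,D$ and $B$, up to polylogarithmic factors. No mixing constant appears. To our knowledge, matching bounds in the message length were not previously known under arm-access constraints.

## 2 Preliminaries

### 2.1 Mathematical Notation

Throughout, $N,K\ge3$, $T,B\ge1$ and $2\le D\le N-1$ are integers. We put

$$\lambda=\lceil\log_2(NKT)\rceil,\qquad \delta=\frac1{NKT},\qquad \psi(x)=\min\{x,\sqrt{Kx}\}.$$

Thus $\lambda\ge4$ and $e^{-\lambda}\le2^{-\lambda}\le\delta$. The function $\psi$ is increasing and subadditive. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\lambda$.

### 2.2 Network Model

The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a fixed, strongly connected digraph $\mathcal G$ of diameter at most $D$. A *word* has $\ell=10\lambda$ bits. In each round, every agent pulls an arm, observes its reward, and broadcasts one message of $B\ell$ bits, which holds up to $B$ words. All its out-neighbors receive this message before the next round.

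### 2.3 Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$. The access matrix $C\in\{0,1\}^{N\times K}$ has no zero row or column, and agent $i$ may pull the arms in $\mathcal K_i=\{k:C_{ik}=1\}$. Each pull of arm $k$ gives an independent reward from a fixed distribution on $[0,1]$ with mean $\mu^k$.

Write $\mu_i^\star=\max_{k\in\mathcal K_i}\mu^k$ and $\Delta_i^k=\mu_i^\star-\mu^k$. If agent $i$ pulls $a_i(t)$ in round $t$, the network regret is

$$R(T)=\sum_{i\in\mathcal V}\sum_{t=1}^T\Delta_i^{a_i(t)}.$$

### 2.4 Public and Private Arm Access

**Assumption 1.** Agent $i$ knows $i$, $\mathcal K_i$ and the parameters $N,K,T,D,B$. The agents have private random coins and a shared random string.

Shared randomness is only a convenience, as Remark 3 shows. Access is *public* if the agents also know $C$, and *private* otherwise. In [1], access is private.

We denote by $R^{\rm pub}$ and $R^{\rm priv}$ the respective minimax values

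$$\inf_{\text{algorithms}}\ \sup_{\mathcal G,\ C,\ \text{rewards}}\ \mathbb E[R(T)].$$

## 3 Algorithm Development

Each agent keeps a *candidate* $c_i\in\mathcal K_i$, which it pulls whenever no other pull is prescribed. The candidates are improved in epochs of doubling length. All transmitted estimates are rounded to multiples of $1/(NT)$.

### 3.1 Pipelined broadcast

At the start of $\mathrm{Flood}(x)$, each agent holds a possibly empty set of words. For $D+\lceil x/B\rceil$ rounds, it broadcasts the $B$ smallest words that it knows and has not yet sent, or all of them if there are fewer. It then outputs the $x$ smallest words that it knows. This procedure is standard [16, 17].

### 3.2 Local tests

In $\mathrm{Test}(Q,\tau)$, one agent runs UCB on a set $Q$ of its arms for $\tau$ rounds, using only new samples. An arm with $n$ samples has index equal to its empirical mean plus $\sqrt{2\lambda/n}$, and an unsampled arm has infinite index. The most pulled arm becomes the agent's candidate. The rounded empirical mean $\hat v$ of that arm is the output.

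### 3.3 Certifying many arms with one word

Suppose that access is public. All agents maintain the same upper bounds $U^k$ on the means. Agent $i$ also has a threshold $\theta_i$, slightly above the best value it has found, and it disregards arms with $U^k\le\theta_i$.

---

**Algorithm 1: $\mathrm{Certify}(\tau,b)$**, for $\tau\ge D$ and $1\le b\le\min\{N,K,\tau B\}$

Set $U^k=\infty$ and $\theta_i=-1$, and declare every agent *open*. Perform $4\lambda^2$ stages as follows.

1. Draw a shared random permutation of $\mathcal V$. The $n$ open agents submit their ranks to $\mathrm{Flood}(b)$. The first $w=\min\{n,b\}$ are the *witnesses*. If $w=0$, the rest of the stage is idle. Otherwise set $m=16\lambda K/w$, and let $\varepsilon$ be $8\sqrt{3\lambda m/\tau}$ rounded up to a multiple of $1/(NT)$.
2. Each open agent forms
$$A_i=\{k\in\mathcal K_i:U^k>\theta_i\},\qquad q_i=\min\{1,m/|A_i|\}.$$
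Using new shared coins, it includes each arm of $A_i$ in $Q_i$ with probability $q_i$, independently across arms and agents. It runs $\mathrm{Test}(Q_i\cup\{c_i\},\tau)$ and obtains $\hat v_i$.
3. Each witness $j$ submits the word $(j,\theta_j,\hat v_j)$ to $\mathrm{Flood}(b)$. Every agent reconstructs the witnesses' sets $Q_j$. It then sets $U^k\leftarrow\min\{U^k,\hat v_j+\varepsilon\}$ for each witness $j$ and each $k\in Q_j$.
4. Each open agent sets $\theta_i\leftarrow\max\{\theta_i,\hat v_i+3\varepsilon\}$. It *closes* if $q_i=1$ or its updated set $A_i$ is empty. Closed agents continue to relay.

---

**Remark 1.** The set $Q_j$ is determined by $\mathcal K_j$, $\theta_j$, the common bounds and the shared coins. Hence one word bounds all its arms without naming any of them. This is our only use of public access.

### 3.4 Pooling samples arm by arm

Once $\tau B\ge K$, there is time to report on individual arms. We then use elimination [18], and assign pulls to agents by the filtering method for maximal matchings [15]. This procedure also works under private access.

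---

**Algorithm 2: $\mathrm{Pool}(\tau,b)$**, for $\tau\ge D$, $\tau B\ge K$ and $b=\min\{N,\tau B\}$

Set $E_i=\mathcal K_i$. For each $h=1,2,4,\dots$ with $h\le b\tau/K$, perform the following phase.

1. Give each arm demand $h$ and each agent capacity $\tau$. A pair $(i,k)$ is *live* if $k\in E_i$ and both the remaining demand and the remaining capacity are positive.
2. Repeat the following $3\lambda$ times. Draw a shared random permutation of $\mathcal V\times\mathcal K$. Each agent submits the ranks of its live pairs to $\mathrm{Flood}(4\tau B)$. Everyone processes the resulting pairs in order. Each pair is assigned as many pulls as its remaining demand and capacity allow, and both are reduced by that amount.
3. The agents make their assigned pulls within $\tau$ rounds. Each pair with a positive assignment is submitted, with its rounded sample mean, to $\mathrm{Flood}(2\tau B)$. For each arm that received $h$ pulls, everyone computes the pooled mean $\hat\mu^k$.
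4. If every arm of $E_i$ received $h$ pulls, agent $i$ removes from $E_i$ the arms with
$$\hat\mu^k<\max_{k'\in E_i}\hat\mu^{k'}-4\sqrt{\lambda/h}.$$

At the end, each agent takes any arm of $E_i$ as its candidate.

---

### 3.5 The complete algorithm

A stage of Certify takes at most $5\tau$ rounds. Pool has at most $\lambda$ phases, each of at most $(15\lambda+4)\tau$ rounds. We pad both procedures to exactly $20\lambda^2\tau$ rounds.

Set $\tau_0=D$ under public access and $\tau_0=D+\lceil K/B\rceil$ under private access. Each agent first runs $\mathrm{Test}(\mathcal K_i,\tau_0)$.

For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, the agents then run one epoch with $b=\min\{N,\tau B\}$. They use Certify if $\tau B<K$ and Pool otherwise. When the next epoch would pass the horizon, they pull their candidates until the end. Under private access, only Pool is used.

## 4 Analysis

We first show that either procedure produces candidates whose gaps sum to $\tilde O(\Gamma)$, where

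$$\Gamma=\Gamma(\tau,b)=N\sqrt{\frac K{b\tau}}.$$

We then prove the lower bounds and combine the results.

### 4.1 Broadcast and Local Tests

**Lemma 1 (Pipelining).** *After $\mathrm{Flood}(x)$, every agent outputs the $x$ smallest submitted words, or all submitted words if there are fewer.*

*Proof.* Fix a word $z$ and an agent $i$ at distance $d$ from an agent that submitted it. We claim that, by the end of round $d+s$, agent $i$ has sent either $z$ or at least $sB$ smaller words. This is immediate if $s=0$ or $d=0$.

Otherwise, use induction on $d+s$, and suppose that $i$ has not sent $z$ before round $d+s$. Then it has already sent $(s-1)B$ smaller words. Its predecessor on a shortest path has already sent either $z$ or $sB$ smaller words. In the first case, $i$ now sends $z$ or $B$ further smaller words. In the second, it knows $sB$ smaller words, so it has sent at least that many by the end of the round. This proves the claim.

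Take $s=\lceil x/B\rceil$. If $z$ is among the $x$ smallest words, fewer than $sB$ words are smaller, so $i$ has sent $z$ and therefore knows it. ∎

**Lemma 2 (Local test).** *Let $v=\max_{k\in Q}\mu^k$, $\tau\le T$ and $\varepsilon\ge8\sqrt{\lambda|Q|/\tau}$. With probability at least $1-2K\tau\delta^4$, the procedure $\mathrm{Test}(Q,\tau)$ has regret at most $\varepsilon\tau$ relative to $v$, its new candidate has mean at least $v-\varepsilon$, and $|\hat v-v|\le\varepsilon$.*

*Proof.* By Hoeffding's inequality, with the stated probability the mean of the first $n$ samples of each arm is within $\sqrt{2\lambda/n}$ of its expectation, for all $n\le\tau$.

On this event, an arm pulled for the $n$-th time satisfies $v-\mu^k\le4\sqrt{\lambda/n}$. For $n=1$ this is trivial. For $n\ge2$, comparing indices gives the stronger bound $2\sqrt{2\lambda/(n-1)}$. Summing over pulls and applying Cauchy–Schwarz bounds the regret by $8\sqrt{\lambda|Q|\tau}$.

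The most pulled arm has at least $\tau/|Q|$ samples. Its gap, estimation error and rounding error therefore sum to at most $(4+\sqrt2+1)\sqrt{\lambda|Q|/\tau}\le\varepsilon$. ∎

### 4.2 Progress of Certification

Consider a stage of Certify. Let $v_i$ be the largest mean in the set $Q_i\cup\{c_i\}$ that agent $i$ tests. An arm $k\in A_i$ is *covered for $i$* if some witness $j$ has $k\in Q_j$ and $v_j\le v_i$. An open agent *advances* if $q_i=1$ or at least half of $A_i$ is covered for it.

The next lemma is the main step of the upper bound. It holds however the arm sets overlap. Its counting argument is in the spirit of the sampling lemmas of Clarkson [12] and Gärtner and Welzl [13]. The idea that a short description can exclude many elements of a known structure also underlies the container method [14].

**Lemma 3 (Few witnesses suffice).** *Conditionally on any history before a stage with $n\ge1$ open agents, at least $3n/4$ agents advance in expectation.*

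*Proof.* Let $W$ be the witness set. It is a uniform $w$-subset of the open agents, independent of the sets $Q_i$.

Fix an arm $k$. For every open agent with $k\in A_i$, let $z_i$ be the largest mean in $(Q_i\setminus\{k\})\cup\{c_i\}$. Order these agents by increasing $z_i$, breaking ties by index. Call the pair $(i,k)$ *early* if no witness $j$ preceding $i$ has $k\in Q_j$. Call it *high* if $\mu^k>v_i$.

If $(i,k)$ is neither early nor high, some witness $j$ has $k\in Q_j$ and
$$v_j=\max\{z_j,\mu^k\}\le\max\{z_i,\mu^k\}\le v_i.$$
Hence $k$ is covered for $i$, and it suffices to count early and high pairs.

To count early pairs, condition on the sampling coins of all arms other than $k$. This fixes the order. The events
$$F_i=\{(i,k)\text{ is early},\ i\in W,\ k\in Q_i\}$$
are disjoint, because $F_i$ says that $i$ is the first witness that sampled $k$.

Given also the other agents' coins for $k$, the pair $(i,k)$ is early exactly when $W$ avoids a fixed set that does not contain $i$. Conditionally on this, $i\in W$ has probability at least $w/n$. The coin of $i$ for $k$ is independent of all these events. Therefore
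$$\mathbb P(F_i)\ge\frac wn\,q_i\,\mathbb P\big((i,k)\text{ is early}\big).$$
Sum over $i$, remove the conditioning, and sum over $k$. Since $q_i=m/|A_i|$ whenever $q_i<1$, we obtain
$$\sum_{i:\,q_i<1}\frac{\mathbb E\,|\{k\in A_i:(i,k)\text{ is early}\}|}{|A_i|}\le\frac{Kn}{mw}\le\frac n{16}.$$

To count high pairs, list $A_i$ by decreasing mean. Every high arm comes before all sampled arms in this list. If $q_i<1$, the expected number of high arms is thus at most $1/q_i=|A_i|/m\le|A_i|/16$.

Over the agents with $q_i<1$, the expected uncovered fractions therefore sum to at most $n/8$. By Markov's inequality, at most $n/4$ agents fail to advance in expectation. ∎

In the next two lemmas, $\gamma$ denotes the sum of the candidates' gaps at the start of an epoch. The epoch lies within the horizon, and probabilities are conditional on the preceding history.

**Lemma 4 (Certification).** *With probability $1-O(\delta^2)$, $\mathrm{Certify}(\tau,b)$ incurs network regret at most $20\lambda^2\tau\,(\gamma+O(\lambda^3\Gamma))$, and the gaps of its final candidates sum to $O(\lambda^3\Gamma)$.*

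*Proof.* Call a stage *accurate* if every $|Q_i|\le2m$ and every test satisfies the conclusions of Lemma 2 with the stage's $\varepsilon$. Since $m\ge16\lambda$, Chernoff's bound gives $\mathbb P(|Q_i|>2m)\le e^{-m/3}\le\delta^5$. By Lemma 2 and a union bound, all stages are accurate with probability $1-O(\delta^3)$.

*All agents close.* In an accurate stage, suppose that witness $j$ covers $k$ for $i$. After the updates,
$$U^k\le\hat v_j+\varepsilon\le v_j+2\varepsilon\le v_i+2\varepsilon\le\hat v_i+3\varepsilon\le\theta_i,$$
so $k$ leaves $A_i$. No arm ever enters $A_i$. Define
$$\Psi=\sum_{i\text{ open}}(1+\log_2|A_i|)\le n\lambda,$$
and reset $\Psi$ permanently to zero after an inaccurate stage. In an accurate stage, each advancing agent lowers $\Psi$ by at least one.

By Lemma 3, each stage multiplies the expectation of $\Psi$ by at most $1-3/(4\lambda)$. Its final expectation is at most $N\lambda e^{-3\lambda}\le N\lambda\delta^4\le\delta^2$. Thus, with probability $1-O(\delta^2)$, all stages are accurate and all agents close. We work on this event.

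*Gaps and regret.* Let $e_i$ be the sum of $\varepsilon$ over the stages in which $i$ is open. Each tested set includes the current candidate, so a test lowers the candidate's mean by at most $\varepsilon$. By Lemma 2, the average regret per round of agent $i$ during the epoch is at most its initial gap plus $e_i$. Also, its final candidate has mean at least $v_i-e_i$ for the value $v_i$ of any of its tests.

Let $k$ be a best arm of agent $i$. Accuracy ensures that $U^k\ge\mu^k$ at all times. Since $i$ closes, either $k$ belongs to one of its tested sets, or $k$ has left $A_i$. In the first case, $v_i=\mu_i^\star$ in some stage. In the second, the stage that set the relevant threshold satisfies
$$\mu_i^\star\le U^k\le\theta_i=\hat v_i+3\varepsilon\le v_i+4\varepsilon.$$
In both cases, the final gap is at most $5e_i$.

Finally, since $n,b\le N$, each stage contributes
$$n\varepsilon=O\left(\lambda n\sqrt{\frac K{\tau\min\{n,b\}}}\right)=O(\lambda\Gamma)$$
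to $\sum_ie_i$. There are $4\lambda^2$ stages, so $\sum_ie_i=O(\lambda^3\Gamma)$. ∎

### 4.3 Accuracy of Pooling

**Lemma 5 (Pooling).** *The conclusions of Lemma 4 also hold for $\mathrm{Pool}(\tau,b)$.*

*Proof.* If $b\tau<K$, then $\Gamma>N$ and there is nothing to prove. Otherwise, let $H$ be the last value of $h$, so that $b\tau/(2K)<H\le b\tau/K$.

*Assignment.* Phase $h$ assigns at most $Kh$ pulls. The set $X_h$ of agents whose capacity is exhausted therefore has size at most $Kh/\tau\le b$. Each positive assignment exhausts an arm or an agent, so there are at most $K+b\le2\tau B$ positive assignments. In particular, all reports in step 3 are delivered.

Consider a repetition that starts with $\Phi$ live pairs, and put $x=4\tau B$. A processed pair is no longer live, so none remain if $\Phi\le x$. Otherwise, let $\Phi_y$ be the number still live after $y$ pairs have been processed. The next pair is live with conditional probability $\Phi_y/(\Phi-y)\ge\Phi_y/\Phi$. A live pair receives a positive assignment, and $\Phi_y$ is nonincreasing. Hence
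$$x\,\mathbb E[\Phi_x]/\Phi\le2\tau B.$$
Each repetition thus at least halves the expected number of live pairs. The probability that any remain after $3\lambda$ repetitions is at most $NK\delta^3$.

The assignments are made before the rewards are drawn. By Hoeffding's inequality, and allowing for rounding, each pooled mean has error at most $2\sqrt{\lambda/h}$ except with probability $2\delta^4$. With probability $1-O(\delta^2)$, all these estimates hold and every phase ends without live pairs. We work on this event.

*Gaps and regret.* No best arm of an agent is removed. If $i\notin X_h$, every arm of $E_i$ receives $h$ pulls, so the arms that remain have gaps at most $8\sqrt{\lambda/h}$. Define
$$x_i=\sum_{h:\,i\in X_h}8\sqrt{2\lambda/h}.$$
Since $|X_h|\le Kh/\tau$, we have $\sum_ix_i=O(K\sqrt{\lambda H}/\tau)=O(\sqrt\lambda\,\Gamma)$.

After phase $h$, every arm of $E_i$ has gap at most $8\sqrt{\lambda/h}+x_i$. Indeed, if $i\in X_h$, let $h'$ be the first phase of the current run of consecutive phases in which $i$ is exhausted. Before phase $h'$, its gaps were at most $8\sqrt{2\lambda/h'}\le x_i$. For $h'=1$, this holds because all gaps are at most one.

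The final gaps consequently sum to at most
$$8N\sqrt{\lambda/H}+\sum_ix_i=O(\sqrt\lambda\,\Gamma).$$
The assigned pulls of phase $h$ cost at most
$$8Kh\sqrt{2\lambda/h}+\tau\sum_ix_i=O(\sqrt\lambda\,\tau\Gamma).$$
There are at most $\lambda$ phases, and all other pulls use the initial candidates. ∎

### 4.4 Lower Bounds

In this subsection the agents may know $\mathcal G$. We use the standard hard instance of [19]. For $d\ge2$ arms and $t$ pulls, set
$$\Delta=\tfrac18\min\{1,\sqrt{d/t}\}.$$
One uniformly random arm $Z$ has Bernoulli rewards of mean $1/2+\Delta$, and the others have mean $1/2$. Call this instance $\mathcal I(d,t)$.

Let $n_z$ count the pulls of arm $z$ by a single learner, and let $\mathbb E_0$ refer to the case in which all means are $1/2$. The relative entropy from this case to the case $Z=z$ is at most $4\Delta^2\mathbb E_0[n_z]$. Pinsker's and Jensen's inequalities give
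$$\mathbb E[n_Z/t]\le\frac1d+\Delta\sqrt{2t/d}\le\frac34. \tag{1}$$
The learner's expected regret is therefore at least $\min\{t,\sqrt{dt}\}/32$.

**Lemma 6 (Sampling and delay).** *Both minimax values are $\Omega(\min\{NT,\sqrt{KNT}\})$ and $\Omega(N\psi(\min\{T,D\}))$.*

*Proof.* Under full access, one learner can simulate the network using $NT$ pulls. Applying (1) to $\mathcal I(K,NT)$ gives the first bound.

For the second, form a directed path of $p=\lfloor D/2\rfloor$ agents. Every other agent sends only to the first agent of the path and receives only from the last. The diameter is at most $p+1\le D$. The path agents have only arm $K$, whose reward is zero. The other agents, at least $N/2$ in number, have the remaining arms.

For $t=\min\{T,p\}$ rounds, these agents receive nothing that depends on the rewards of their arms. Apply (1) to each of them with $\mathcal I(K-1,t)$. ∎

The next two lemmas use the star, in which a hub and $N-1$ leaves are joined in both directions. Its diameter is two. The first adapts the usual information bound for the index problem [24].

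**Lemma 7 (Public access).** *On the star, suppose that the hub's sequence of messages in the first $t\le T$ rounds can take at most $2^\Lambda$ values. Here $\Lambda$ is a positive integer with $32\Lambda\le\min\{N-1,K/2\}$. There is an access matrix for which every such algorithm, even with public access, has worst-case expected regret*
$$\Omega\big(N\min\{t,\sqrt{Kt/\Lambda}\}\big).$$

*Proof.* Form $J=32\Lambda$ disjoint blocks of $d=\lfloor K/J\rfloor\ge2$ arms. Make each block the arm set of $\lfloor(N-1)/J\rfloor$ leaves. This uses at least half the leaves. Give each remaining leaf one arm, and give the hub all arms. Place independent copies of $\mathcal I(d,t)$ on the blocks, and let any leftover arms have reward zero.

Let $Y_j$ consist of the best arm of block $j$, together with the private coins and the tables of potential rewards of its leaves. Let $\omega$ be the shared random string and $\Pi$ the hub's message sequence. The variables $Y_1,\dots,Y_J,\omega$ are independent, so
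$$\sum_jI(Y_j;\Pi,\omega)\le I(Y_1,\dots,Y_J;\Pi\mid\omega)\le\Lambda\ln2.$$
Let $\eta_j$ be the total variation distance between the joint law of $Y_j$ and $(\Pi,\omega)$ and the product of their laws. By Pinsker's and Jensen's inequalities,
$$\frac1J\sum_j\eta_j\le\sqrt{\frac\Lambda{2J}}=\frac18.$$

For a leaf of block $j$, the fraction of its first $t$ pulls that are suboptimal is a $[0,1]$-valued function of $(Y_j,\Pi,\omega)$. Under the product law, the leaf is a single learner for which $(\Pi,\omega)$ is independent randomness. By (1), the expected fraction is then at least $1/4$. Under the true law, it is at least $1/4-\eta_j$.

Summing over the blocks gives expected regret at least $(N-1)\Delta t/16$. The claim follows from $d\ge K/(2J)$. ∎

For private access, we use the lower bound for unique set disjointness [20, 21]. Two parties hold subsets of $\{1,\dots,n\}$ with at most one common element. Deciding whether the sets intersect, with public coins and error at most $1/3$, requires $\Omega(n)$ bits of communication. Our reduction isolates one agent, as in the symmetrization method [22].

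**Lemma 8 (Private access).** *There is an absolute constant $\kappa>0$ such that, on the star, every algorithm with private access has worst-case expected regret at least*
$$\frac{N-1}2\,\min\Big\{T,\Big\lfloor\frac{\kappa K}{B\ell}\Big\rfloor\Big\}.$$
*This holds even for deterministic rewards.*

*Proof.* Let $n=\lfloor K/3\rfloor$, and let $S$ be a uniform $n$-subset of $\mathcal K$. Arms in $S$ have reward one, and the rest have reward zero. The hub has all arms. Given $S$, each leaf independently receives a uniform $n$-subset that meets $S$ in exactly one arm.

Suppose that leaf $i$ pulls its good arm within $t$ rounds with probability at least $1/2$. We derive a protocol for unique disjointness.

Alice and Bob pad their inputs to size $n$, using $\{n+1,\dots,2n\}$ and $\{2n+1,\dots,3n\}$ respectively. They then apply a public random permutation of $\mathcal K$. Alice takes her set as $\mathcal K_i$ and simulates leaf $i$. Bob takes his set as $S$, draws the other leaves' sets, and simulates all other agents. If the inputs intersect, the simulated instance has exactly the distribution above.

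In each round, they exchange the arm pulled by $i$, its reward, and the messages of $i$ and the hub. This takes at most $3B\ell$ bits. They declare an intersection if $i$ ever receives reward one. They never err on disjoint inputs, and two independent runs reduce the error on intersecting inputs to at most $1/4$. Hence $6tB\ell=\Omega(K)$.

For a sufficiently small $\kappa$ and $t=\min\{T,\lfloor\kappa K/(B\ell)\rfloor\}$, each leaf therefore misses its good arm in all $t$ rounds with probability at least $1/2$. ∎

### 4.5 The Optimal Regret

**Theorem 1.** *Let $N,K\ge3$, $T,B\ge1$ and $2\le D\le N-1$, and suppose that Assumption 1 holds. Define*
$$F(\beta)=N\min\Big\{\psi(T),\ \sqrt{KT/N}+\psi(D)+\beta\Big\}.$$
*There are absolute constants $\kappa_1,\kappa_2>0$ such that*
$$\frac{\kappa_1}{\lambda}F\big(\sqrt{K/B}\big)\le R^{\rm pub}\le\kappa_2\lambda^6F\big(\sqrt{K/B}\big),$$
$$\frac{\kappa_1}{\lambda}F(K/B)\le R^{\rm priv}\le\kappa_2\lambda^6F(K/B).$$
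*The lower bounds remain valid if the agents know the graph.*

*Proof. Upper bounds.* If each agent runs $\mathrm{Test}(\mathcal K_i,T)$ alone, Lemma 2 gives expected regret $O(\sqrt\lambda\,N\psi(T))$. This handles the first term of the minimum, and also the case $\tau_0>T$.

Otherwise, use the algorithm of Section 3.5. It has at most $\lambda$ epochs, so all failure events together contribute $O(\lambda\delta^2NT)=O(1)$ to the expected regret.

The initial tests cost $O(\sqrt\lambda\,N\psi(\tau_0))$. They leave candidates whose gaps sum to $O(\sqrt\lambda\,N\psi(\tau_0)/\tau_0)$. These gaps are charged for at most $20\lambda^2\tau_0$ further rounds.

By Lemmas 4 and 5, an epoch with parameter $\tau$ costs $O(\lambda^5\tau\Gamma)$ beyond the charge for its initial candidates. Its final candidates are charged for at most $40\lambda^2\tau$ rounds, which costs $O(\lambda^5\tau\Gamma)$ as well. Since $b=\min\{N,\tau B\}$,
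$$\tau\Gamma=N\sqrt{K\tau/b}\le\sqrt{KNT}+N\sqrt{K/B}.$$
Summing over the epochs gives
$$\mathbb E[R(T)]=O\Big(\lambda^6\big(\sqrt{KNT}+N\psi(\tau_0)+N\sqrt{K/B}\big)\Big).$$
Under public access, $\tau_0=D$. Under private access, use $\psi(\tau_0)\le\psi(D)+K/B+1$ and $\sqrt{K/B}\le1+K/B$.

*Lower bounds.* Lemma 6 accounts for the terms $\sqrt{KT/N}$ and $\psi(D)$. It also shows that both minimax values are $\Omega(N)$. It remains to prove the bound $\Omega(N\min\{T,\beta\}/\lambda)$ for the appropriate $\beta$.

Under private access, this follows from Lemma 8, or from the bound $\Omega(N)$ when the floor in that lemma is zero.

Under public access, the bound $\Omega(N)$ suffices if $K<64B\ell$. If $N\le32TB\ell$, then $\sqrt{KT/N}\ge\sqrt{K/(32B\ell)}$, and Lemma 6 suffices again. In the remaining case, apply Lemma 7 with
$$t=\min\Big\{T,\Big\lfloor\frac K{64B\ell}\Big\rfloor\Big\},\qquad\Lambda=tB\ell.$$
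It gives $\Omega(N\min\{t,\sqrt{K/(B\ell)}\})$. If $t<T$, then $t\ge\sqrt t\ge\sqrt{K/(128B\ell)}$. In either case the bound is $\Omega(N\min\{T,\sqrt{K/(B\ell)}\})$. ∎

**Remark 2.** With messages of order $K$ words, as in [1], the optimal additive term per agent is $\psi(D)$ up to logarithms, whatever the mixing rate of the graph. With shorter messages, the public term $\sqrt{K/B}$ exceeds the sampling term when $T<N/B$. If the total communication is limited instead, coding across arms also determines the leading term at long horizons.

**Corollary 1 (Total budget).** *Suppose that access is public, and that each agent may send at most one word per round and at most $M$ words in total. There is an absolute constant $\kappa_3$ such that, whenever*
$$16\lambda^3D\le M\le\frac{\min\{N,K\}}{\kappa_3\lambda}\qquad\text{and}\qquad T\ge MD,$$
*the minimax network regret is $\tilde\Theta\big(N\min\{T,\sqrt{KT/M}\}\big)$.*

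*Proof.* Use Certify in every epoch, with $B=1$ and $b=\min\{\tau,\lfloor M/(16\lambda^3)\rfloor\}$. There are at most $8\lambda^3$ floods, and an agent sends at most $D+b$ words in each. The budget is therefore respected.

The summation in Theorem 1 gives regret $\tilde O\big(N(\psi(D)+\sqrt K+\sqrt{KT/M})\big)$. The last term dominates because $T\ge MD$. The regret is also at most $NT$.

For the lower bound, the hub's message sequence, including the timing of its messages, takes at most $(1+T2^\ell)^M=2^{O(M\lambda)}$ values. Apply Lemma 7 with $t=T$. ∎

**Remark 3.** Newman's argument [23] removes the shared random string. Let each agent replace a reward $r$ by a private Bernoulli$(r)$ draw, so that an instance is specified by $(\mathcal G,C,\mu)$. For any fixed shared string, changing each mean by at most $(NT)^{-2}$ changes the expected regret by $O(1)$, by coupling. It thus suffices to consider $2^{N^2+NK}((NT)^2+1)^K$ instances.

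By Hoeffding's inequality and a union bound, some list of $O((NKT)^5)$ strings reproduces the expected regret on all these instances to within one. Agent 1 chooses a random entry and floods its index, which fits in one word, during the initial tests. This argument gives the list's existence but not an efficient construction.

## 5 Illustrative Example

Consider the task-offloading application of [1] at a larger scale, with $K$ servers, $N=K^2$ devices, diameter two and horizon $T=K$. Theorem 1 gives the following optimal worst-case regret per device, up to logarithmic factors.

| Words per message | Private access | Public access |
|---|---|---|
| $K$ | $1$ | $1$ |
| $\sqrt K$ | $K^{1/2}$ | $K^{1/4}$ |
| $1$ | $K$ | $K^{1/2}$ |

With long messages, knowing which devices can reach which servers does not change the rate. With one-word messages and private access, every algorithm has nearly linear regret on some instance. Publishing the access matrix reduces this to $\tilde O(\sqrt T)$ per device, which is the rate of a two-armed problem, even if each device can reach a constant fraction of the servers.

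## 6 Conclusions and Future Work

We determined, up to polylogarithmic factors, the worst-case network regret of cooperative bandits with arm-access constraints and bounded messages on strongly connected digraphs with a known diameter bound. Limited bandwidth costs $K/B$ per agent when arm sets are private. It costs $\sqrt{K/B}$ when they are public, because one word can then rule out many arms for many agents.

We have not optimized the logarithmic factors. It remains open to obtain tight bounds for each fixed graph and access matrix under these message constraints, to find their gap-dependent counterparts, and to extend certification to networks that change over time.
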